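\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Private Counterfactual Retrieval With\\ Communicating Servers: Short Answers\\ From Quasi-Polynomial Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private counterfactual retrieval with immutable features (I-PCR), a rejected applicant finds the closest feasible sample among $M$ accepted ones, using servers that are assumed never to communicate. We let computationally unbounded servers exchange $b$ bits about their queries and require statistical privacy. Our main result converts any one-round scheme that is perfectly private against isolated servers into a scheme for this setting, with twice as many servers and a small added error. Each answer grows only logarithmically, and the queries have quasi-polynomial length. With a recent distributed point function, this gives six-server I-PCR, at any fixed privacy level and error $O(1/b)$, with download $O(\log M+\log b)$ and upload quasi-polynomial in $b$, $\log M$ and the length of the user's input. We also find the optimal download when the upload is unrestricted, the error is at most $1/(100b)$, and an honest user learns almost nothing beyond the index. For $N$ servers that may also pool their queries in disjoint groups of at most $T$, it is $\frac{N}{N-T}(\log M+2\log b)$ up to doubly logarithmic terms. Under the same conditions, decoders that are linear over $\F_2$ need download $\Omega(\sqrt b)$.
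\end{abstract}

\section{Introduction}
A counterfactual explanation tells a rejected applicant what to change in order to be accepted \cite{wachter}. Private counterfactual retrieval (PCR) \cite{pcr} lets the applicant locate the nearest accepted sample without disclosing their features. Meel \emph{et al.} \cite{ipcr,journal} added a private set of immutable features. They gave three-server schemes for the resulting I-PCR problem with perfect user privacy, and compared their communication cost and database leakage.

This privacy rests on complete isolation of the servers. In the single-phase scheme of \cite{ipcr}, one field symbol sent from one server to another reveals whether a given feature is immutable. Isolation is a strong assumption here, because the database is confidential and its replicas naturally belong to a single institution. We replace it with a bandwidth limit: the servers may run any interactive protocol of at most $b$ bits. The queries must then be longer than $b$ in total. It is less clear whether the answers can remain short. If they are short, the servers can evaluate their queries on many databases of their own choice and show each other all the answers.

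Private information retrieval (PIR) was introduced in \cite{chor}, and its symmetric version (SPIR), which also protects the database, in \cite{gikm}. The capacity of SPIR with $T$ colluding servers is $1-T/N$ \cite{spir,tspir}. In these works, and in \cite{colluding,patterns}, two servers share either everything or nothing. A different approach to the isolation assumption, under a computational hypothesis, appears in \cite{rcpir}. Adversaries with bounded communication are studied in leakage-resilient computation \cite{gimss} and secret sharing \cite{kms}. The model of \cite{gimss} is the closest to ours, but its parties interact to carry out the computation, whereas our honest servers answer alone. For isolated servers, Ball, Podolskii and Prior \cite{bpp} recently achieved communication quasi-polynomial in the length of the user's input.

In this paper, we show that short answers and quasi-polynomial queries can be had together when the servers communicate. We give two schemes. The \emph{single-layer} scheme retrieves an affine function of the database (Theorem~\ref{th:single}). The \emph{two-layer} scheme uses it to protect any perfectly private one-round scheme, at the price of doubling the number of servers and adding a small error. For a fixed privacy level, an answer of $L$ bits grows by only $2\log b+O(\log L+\log\log b)$ bits (Theorem~\ref{th:two}). Together with \cite{bpp}, this lets six servers evaluate any function, including I-PCR, with short answers and quasi-polynomial queries, although not in polynomial time (Corollary~\ref{cor:six}). We then show that the download of the single-layer scheme is optimal when the leakage is small and the error is at most $1/(100b)$ (Theorem~\ref{th:conv}). In particular, the zero-error capacity of one-round SPIR with $L$-bit messages and $b=2^{\beta L}$ is $(1-T/N)/(1+2\beta)$.

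Several of our tools come from elsewhere. Encrypting with a random function of a nonce is classical. We split the nonce among the servers, so that an attack must solve the distributed collision problem of \cite{bfm}. We control collisions with the density-restoring partitions of \cite{gpw}, as was done in \cite{yz}. The Fourier argument follows the pattern of \cite{gkkrw}. The passage from tables to low-degree polynomials, with sparse noise analyzed through \cite{bkssz}, adapts the short code of \cite{short}. Hiding a value at a secret position is familiar from bounded-storage cryptography \cite{maurer}.

\section{System Model}
A database $\cD=(y_1,\ldots,y_M)$ with $y_i\in[0:R]^d$, $R\ge1$, is replicated on $N$ servers. The user holds $w=(x,\cI)$, where $x\in[0:R]^d$ and $\cI\subseteq[d]$, and wants
\begin{align}
\theta^*=\theta(w,\cD)=\mathop{\arg\min}_{i:\ y_{i,\cI}=x_{\cI}}\|y_i-x\|^2 .
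\end{align}
Ties go to the smallest index, and $\theta^*=0$ if no sample is feasible. More generally, $\theta$ may be any function on finite sets, with a $|w|$-bit user input and an $L$-bit value. For I-PCR, $|w|=\lceil d\log(2R+2)\rceil$ and $L=\lceil\log(M+1)\rceil$. For SPIR, $\cD$ is a list of messages and $w$ selects one.

All schemes have one round. The user computes queries $Q_1,\ldots,Q_N$ from $w$ and private randomness $\rho$. Server $n$ returns an answer $A_n$ of fixed length, computed from $Q_n$, $\cD$ and common randomness $Z'$ that the user does not know. The variables $\rho$, $Z'$ and $\cD$ are independent. The \emph{download} $\ell$ is the total length of the answers, and the \emph{upload} is that of the queries. The estimate $\hat\theta$ formed from $(w,\rho,A_{[N]})$ must satisfy, for all $w$ and $\cD$,
\begin{align}
[\text{Decodability}]\quad \Pr(\hat\theta\ne\theta^*)\le\delta .
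\end{align}

To attack the user, the servers form disjoint groups of size at most $T<N$, and each group pools its queries. The groups have unlimited shared randomness and computing power. They broadcast at most $b$ classical bits in total, the next speaker being determined by the shared randomness and the earlier bits. The view of a group $p$ consists of its queries, $\cD$, $Z'$, the shared randomness and the transcript. A scheme is \emph{$(T,b,\eps)$-private} if, for every such attack and all $p$, $\cD$, $w$ and $w'$,
\begin{align}
[\text{User Privacy}]\quad \TV\big(\mathrm{View}_p^{[w]},\mathrm{View}_p^{[w']}\big)\le\eps ,\label{eq:priv}
\end{align}
where $\TV$ is total variation distance. The model of \cite{ipcr} has $T=1$ and $b=\eps=0$.

As in \cite{ipcr}, the user follows the scheme. We measure what the user learns beyond the output by
\begin{align}
[\text{Database Leakage}]\quad \sup I(\cD;\rho,A_{[N]}\mid\theta^*),
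\end{align}
where the supremum is over $w$ and all distributions of $\cD$.

Below, $b\ge2$, $0<\eps\le1/2$ and $0\le\delta\le1/2$. Logarithms are binary, and implicit constants depend only on the number of servers. A group's guess about $w$ is one more broadcast bit, and the shared randomness can be fixed. Hence \eqref{eq:priv} follows if there is a law $P_0$ of the queries, independent of $w$, such that
\begin{align}
\TV(P_0^{\Pi},P_w^{\Pi})\le\eps/2\label{eq:goal}
\end{align}
for the transcript $\Pi$ of every deterministic protocol of $b+1$ bits. Here $P_w$ is the true law of the queries.

\section{Achievable Schemes}
\subsection{Single-Layer Scheme}
\begin{theorem}\label{th:single}
Let the servers hold $s\in\F_2^{m_0}$, and let the user hold an affine map $\lambda:\F_2^{m_0}\to\F_2^L$. For all $N>T\ge1$, there is a $(T,b,\eps)$-private scheme for $\lambda(s)$, with error at most $\delta$ and leakage at most $\eps$, in which each answer has
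\begin{align}
\frac{L+2\log b}{N-T}+O\Big(\log\frac{L\log b}{\eps}\Big)\label{eq:ans}
\end{align}
bits. If $\delta>0$, the upload and all running times are at most
\begin{align}
\big(m_0+L+\log(b/\eps)\big)^{O(\log^2(bL/(\eps\delta)))}.\label{eq:up}
\end{align}
If $\delta=0$, they are at most $2^{O(m_0+L)}(b/\eps)^{O(1)}$.
\end{theorem}

The theorem applies to any $\theta$: let $s$ list the values $\theta(w,\cD)$ for all $w$, and let $\lambda$ select one of them.

The answers will consist of a nonce and an encryption of $\lambda(s)$. The nonce is a hash of the servers' data, of which each server can compute only a part. The pad is a secret random function of the whole nonce. The queries describe these maps by low-degree polynomials. The values of such a polynomial satisfy many linear relations, and we add sparse noise to stop the servers from exploiting long sums of answers.

\paragraph{Parameters}
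Let $v=\max\{\lceil L/(N-T)\rceil,\lceil\log N\rceil\}$, $\gamma=\eps/(8Nv)$ and $k=\lceil6b/\gamma\rceil$. Let $u$ be the least positive integer such that, with $h=(Nu+1)k$,
\begin{align}
G:=2^{(N-T)u}\ge(2^{N+4}h/\gamma)^2 .\label{eq:G}
\end{align}
Put $z=N(u+2v)+\lceil\log(2/\eps)\rceil$ and $m=m_0+z$.

Let $\RM_a$ be the space of functions $\F_2^m\to\F_2$ of degree at most $a$. Its dual code is $\RM_{m-a-1}$. The values of a uniform element of $\RM_a$ at any $2^a$ or fewer points are independent and uniform. We use the following form of \cite[Theorem 1]{bkssz}.

\begin{fact}\label{fact:rm}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\Delta<m$, and let the indicator of $S\subseteq\F_2^m$ be at Hamming distance $a$ from $\RM_{m-\Delta-1}$. Then a uniform affine subspace of dimension $m-\Delta$ meets $S$ in an odd number of points with probability at least $\min\{2^{-\Delta-1}a,c_0\}$.
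\end{fact}

We set
\begin{align}
\kappa&=\Big\lceil\log\frac{4Nvh}{c_0\delta}\Big\rceil,& t&=2^\kappa,\notag\\
\Delta&=Nu\kappa,& J&=\Big\lfloor\frac{\delta2^\Delta}{Nv}\Big\rfloor .
\end{align}
If $\delta=0$ or $\Delta\ge m$, we use full tables instead, that is, $\kappa=\Delta=m$, $t=\infty$ and $J=0$. In both cases $t\ge8h$.

\paragraph{Queries}
The user draws the following independently.
\begin{enumerate}
\item Uniform $U_n\in\RM_\kappa^u$ for $n\in[N]$. We write $U=(U_1,\ldots,U_N)$.
\item Uniform functions $F_n:\F_2^{Nu}\to\F_2^v$ for $n\in[N]$.
\item A uniform tuple $C=(C_1,\ldots,C_N)$ with $C_n\in\RM_\Delta^v$, subject to $C(j)$ lying in a fixed $[N,T]$ Reed--Solomon code over $\F_{2^v}$ for every $j\in\F_2^m$.
\item Noise $W_n\in\RM_\Delta^v$ for $n\in[N]$. Each coordinate is a sum of $J$ products of $\Delta$ affine functions, all independent and uniform.
\end{enumerate}
Interpolation in the Reed--Solomon code is $\F_2$-linear, so it preserves $\RM_\Delta$. Thus any $T$ of the $C_n$ are independent and uniform, and they determine the others.

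Pad $\lambda(s)$ with zeros and split it into $v$-bit blocks $\lambda_1,\ldots,\lambda_{N-T}$. Regard these as functions on $\F_2^m$ that ignore the last $z$ variables, and put $\lambda_n=0$ for $n>N-T$. Server $n$ receives the coefficients of
\begin{align}
Q_n=(U_n,V_n),\quad V_n=\lambda_n+C_n+F_n(U)+W_n .
\end{align}
Each bit of $F_n(U)$ has degree at most $\min\{Nu\kappa,m\}=\Delta$, so $V_n\in\RM_\Delta^v$.

\paragraph{Answers and decoding}
Let $Z'$ be uniform in $\F_2^z$ and let $j=(s,Z')$. Server $n$ returns $A_n=(U_n(j),V_n(j))$. The user reads $U(j)$ and subtracts the pads $F_n(U(j))$. All the noise vanishes at $j$ except with probability $NvJ2^{-\Delta}\le\delta$. When it vanishes, the last $T$ blocks determine $C(j)$, and the others give $\lambda(s)$.

Each answer has $u+v$ bits, which gives \eqref{eq:ans} by the minimality of $u$. Each query consists of $u+v$ polynomials with at most $\min\{(m+1)^\Delta,2^m\}$ coefficients each. Expanding $F_n(U)$ and evaluating the queries take time polynomial in the upload and $2^{Nu}$. This gives the remaining cost bounds.

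\paragraph{Database leakage}
The answers are determined by $\rho$, $\lambda(s)$ and $\xi(j)=(U(j),C(j),W(j))$. Over the choice of $\rho$, the variables $\xi(j)$, $j\in\F_2^m$, are pairwise independent. They have a common law $\mu$ on at most $2^{N(u+2v)}$ values. Given $\rho$ and $s$, the law of $\xi(s,Z')$ is the empirical law of $2^z$ of them. Its expected $\chi^2$-divergence from $\mu$ is therefore at most $2^{N(u+2v)-z}\le\eps/2$. Consequently, for every $s$,
\begin{align}
D_{\mathrm{KL}}\big(P_{\rho,A_{[N]}\mid s}\,\big\|\,\tilde P_{\lambda,\lambda(s)}\big)\le\log(1+\eps/2)\le\eps .\label{eq:kl}
\end{align}
Here $\tilde P_{\lambda,\lambda(s)}$ is the law obtained by drawing $\xi$ from $\mu$ independently of $\rho$. It depends on $s$ only through $\lambda(s)$, so the leakage is at most $\eps$.

\subsection{Privacy of the Single-Layer Scheme}
The following lemma reduces privacy against a protocol to a separate estimate for each group. We use it for both schemes.

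\begin{lemma}\label{lem:one}
Under $P_0$, let $(X_p,Y_p)$ be independent pairs of finite random variables, one for each group $p$. Under $P_1$, let the $Y_p$ have any joint law with the same marginals, and then draw the $X_p$ independently from $P_0(\cdot\mid Y_p)$. Let $\Pi$ be the transcript of a deterministic protocol in which $p$ holds $X_p$. Let $\tau_p(\pi)$ be the total variation distance, under $P_0$, between the law of $Y_p$ given $\Pi=\pi$ and its marginal law. Then
\begin{align}
\TV(P_0^\Pi,P_1^\Pi)\le\E_0\min\Big\{1,\sum_p\tau_p(\Pi)\Big\}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $\pi$ with $P_0(\pi)>0$. The inputs that produce it form a product set $\prod_p\cA_p$. The function $\phi_p(y)=P_0(\cA_p\mid Y_p=y)/P_0(\cA_p)$ is the density of $Y_p$ given $\pi$ relative to its marginal law. Hence
\begin{align}
\frac{P_1(\pi)}{P_0(\pi)}=\E_1\prod_p\phi_p(Y_p)\ge1-\sum_p\E_1\big(1-\phi_p(Y_p)\big)_+ .
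\end{align}
The marginals agree, so the last sum is $\sum_p\tau_p(\pi)$. Summing $(P_0(\pi)-P_1(\pi))_+$ over $\pi$ proves the claim.
\end{IEEEproof}

We now prove \eqref{eq:goal}. Let $P_0$ make all $U_n\in\RM_\kappa^u$ and $V_n\in\RM_\Delta^v$ independent and uniform, and fix a protocol of $b+1$ bits. Probabilities below are under $P_0$. For a group $p$, write $U_p=(U_n)_{n\in p}$, and similarly for the other variables. Let $u_p=u|p|$.

\paragraph{Refining the transcript}
We let the groups make additional announcements, which can only help them. For each $p$ we maintain two sets. The set $\cA_p$ contains the values of its queries that are consistent with all it has said. The set $\cK_p\subseteq\F_2^m$ has at most $t$ points, and the values of $U_p$ on it are the same throughout $\cA_p$. Call $S$ \emph{admissible} if it is disjoint from $\cK_p$ and $|\cK_p|+|S|\le t$. Call $p$ \emph{spread} if, for all admissible $S$ and all $y$,
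\begin{align}
P_0(U_p|_S=y\mid\cA_p)\le2^{-(u_p-1)|S|}.\label{eq:spread}
\end{align}
Initially $\cK_p=\emptyset$ and every group is spread.

After $p$ sends a bit, let $\cB_1$ be its new consistent set. We partition it as follows. While $\cB_i$ is nonempty, take a maximal admissible $S_i$ for which some $y_i$ satisfies
\begin{align}
P_0(U_p|_{S_i}=y_i\mid\cB_i)\ge2^{-(u_p-1)|S_i|}.\label{eq:heavy}
\end{align}
The empty set qualifies. The $i$th part is $\cB_i\cap\{U_p|_{S_i}=y_i\}$, and $\cB_{i+1}$ is the rest of $\cB_i$. The group announces the part that contains its queries, and $S_i$ is added to $\cK_p$. By maximality, $p$ is spread again. From now on, $\Pi$ is this refined transcript and $\cK=\bigcup_p\cK_p$.

Consider the potential
\begin{align}
\Psi=\sum_p\Big(\log\frac1{P_0(\cA_p)}-(u_p-1)|\cK_p|\Big).
\end{align}
Since $P_0(\cA_p)\le2^{-u_p|\cK_p|}$, we have
\begin{align}
\sum_p|\cK_p|\le\Psi,\qquad \sum_p\log\frac1{P_0(\cA_p)}\le Nu\Psi .\label{eq:pot}
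\end{align}
A protocol bit raises $\Psi$ by at most $1$ in expectation. Let $a_i=P_0(\cB_i\mid\cB_1)$. By \eqref{eq:heavy}, announcing part $i$ raises $\Psi$ by at most $\log(1/a_i)$, whose expectation is
\begin{align}
\sum_i(a_i-a_{i+1})\log\frac1{a_i}\le\int_0^1\log\frac1a\,da=\log e .
\end{align}
At the end, $\E\Psi\le(1+\log e)(b+1)\le6b$. Thus $\Pr(\Psi>k)\le\gamma$.

\paragraph{Collisions}
Two distinct points $i,j$ \emph{collide} if $U(i)=U(j)$. Consider a moment at which all groups are spread and $|\cK|\le k$. Fix a group $p$ and $r\le h$ disjoint pairs of points, each containing a point outside $\bigcup_{q\ne p}\cK_q$. Given the announcements so far and the queries of $p$,
\begin{align}
\Pr(\text{all $r$ pairs collide})\le(4^N/G)^r.\label{eq:pairs}
\end{align}
Indeed, for $q\ne p$, \eqref{eq:spread} shows that the values of $U_q$ at those of the $2r$ points that are outside $\cK_q$ have density at most $4^r$ relative to uniform values. With uniform values, all pairs agree with probability $2^{-u_qr}$. The groups are conditionally independent and $\sum_{q\ne p}u_q\ge(N-T)u$, which gives \eqref{eq:pairs}.

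When a pair first lies in $\cK$, one of its points has just been added by the speaker $p$. So \eqref{eq:pairs} applies at that moment with $r=1$. At most $k^2/2$ pairs arise while $|\cK|\le k$, and the probability that any of them collides is at most $k^24^N/(2G)\le\gamma$. The event
\begin{align}
\cG=\{\Psi\le k\text{ and no two points of $\cK$ collide}\},
\end{align}
evaluated at the end, therefore has probability at least $1-2\gamma$.

\paragraph{Reduction to one coordinate}
The law of $U$ is the same under $P_0$ and under the true law $P_\lambda$. Condition on $U$ and apply Lemma~\ref{lem:one} with
\begin{align}
X_p=V_p,\qquad Y_p=V_p+F_p(U)+W_p ,
\end{align}
where under $P_0$ the pads and noise are drawn as in the scheme, independently of the queries. Under $P_0$, $Y_p$ is uniform and independent of $(F_p,W_p)$. Under $P_\lambda$, $Y_p=\lambda_p+C_p$ is uniform because $|p|\le T$, and the $Y_p$ are jointly independent of all pads and noise. So the hypotheses hold.

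Write $X^1,X^2,\ldots$ for the coordinates of $V_p$, and $Y^1,Y^2,\ldots$ for those of $Y_p$. Each is an element of $\RM_\Delta$. Let $\tau_p^i$ be the distance from uniform of $Y^i$ given $(U,\Pi,X^{<i})$. The masks $Y^i-X^i$ are independent given $U$. Replacing the $Y^i$ by uniform elements one at a time, and using convexity to condition on $X^{<i}$ in place of $Y^{<i}$, gives $\tau_p\le\sum_i\E[\tau_p^i\mid U,\Pi]$. Hence
\begin{align}
\TV(P_0^\Pi,P_\lambda^\Pi)\le2\gamma+\sum_{p,i}\E[\tau_p^i\mathbf 1_{\cG}].\label{eq:planes}
\end{align}
There are $Nv$ terms in the sum. We show that each is at most $2\gamma$.

Fix $p$ and $i$. Let $\phi$ be the density of $X^i$ given $(\Pi,U_p,X^{<i})$, relative to the uniform law on $\RM_\Delta$. Conditioning also on the other groups' queries does not change it. Suppose $\Psi\le k$. By \eqref{eq:pot}, the density of $(U_p,X^{\le i})$ given $\Pi$ is at most $2^{Nuk}$. The density of $(U_p,X^{<i})$ given $\Pi$ is at least $2^{-k}$ at its realized value, except with probability $2^{-k}\le\gamma$. Outside this exception, $\phi\le2^h$. Fix a value of $(\Pi,U_p,X^{<i})$ with $\Psi\le k$ and $\phi\le2^h$.

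\paragraph{Fourier estimate}
The characters of $\RM_\Delta$ are $\chi_S(f)=(-1)^{\sum_{j\in S}f(j)}$, with $S$ taken modulo the dual code. Represent each character by one smallest set $S$. Parseval's identity gives $\sum_S\hat\phi(S)^2\le2^h$.

Call $S$ \emph{even} if it splits into colliding pairs. For a uniform Boolean function $f$, the mean of $\chi_S(f(U))$ is $1$ if $S$ is even and $0$ otherwise. Let $\nu(S)$ be the mean of $\chi_S$ on one coordinate of the noise. By Cauchy--Schwarz,
\begin{align}
(2\tau_p^i)^2\le\sum_{S\ne\emptyset}\hat\phi(S)^2\,\mathbf 1\{S\text{ even}\}\,\nu(S)^2 .\label{eq:four}
\end{align}
We multiply by $\mathbf 1_\cG$, average over the other groups' queries, and treat three ranges of $|S|$.

\emph{Sets with $|S|\le2h$.} Only sizes $|S|=2r$ contribute. Let $g=\sum_{|S|=2r}\hat\phi(S)\chi_S$ and $H_r=\sum_{|S|=2r}\hat\phi(S)^2$, and put $\omega=2\lceil h/(2r)\rceil\le3h/r$. Since $2r\omega\le6h\le t$, the $\omega$th moment of $g$ on $\RM_\Delta$ equals its $\omega$th moment on independent uniform bits. The hypercontractive inequality \cite[Chapter 9]{odonnell} thus gives $\|g\|_\omega\le\omega^r\sqrt{H_r}$. Therefore
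\begin{align}
H_r=\E[\phi g]\le(\E[\phi g^\omega])^{1/\omega}\le2^{h/\omega}\omega^r\sqrt{H_r}.
\end{align}
As $h/\omega\le r$, we get $H_r\le(6h/r)^{2r}$.

A set of size $2r$ has at most $(2r)^r$ pairings. On $\cG$, every colliding pair has a point outside $\cK$. By \eqref{eq:pairs} and \eqref{eq:G}, this range contributes at most
\begin{align}
\sum_{r=1}^h\Big(\frac{6h}r\Big)^{2r}\Big(\frac{2r\,4^N}{G}\Big)^r\le\sum_{r\ge1}\gamma^{2r}\le2\gamma^2 .
\end{align}

\emph{Sets with $2h<|S|\le t$.} Before conditioning, the values of $(U_q)_{q\ne p}$ on $S$ are independent and uniform on an alphabet of size at least $G$. If $S$ is even, every letter occurs an even number of times. Reveal all but $2h$ of the values. The parities of the letter counts among the rest must then equal a prescribed vector. This parity vector is a sum of two independent, identically distributed vectors over $\F_2$, so zero is its most likely value by Cauchy--Schwarz. A union bound over pairings shows that zero has probability at most $(2h/G)^h$. By \eqref{eq:pot}, conditioning on $\Pi$ multiplies this by at most $2^h$. This range contributes at most $(8h/G)^h\le\gamma^2$.

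\emph{Sets with $|S|>t$.} These occur only when $\Delta<m$. Let $\alpha$ be the probability that a product of $\Delta$ uniform affine functions has odd weight on $S$. This parity is linear in the last factor, so $\alpha\le1/2$. With probability at least $1/2$, the linear parts of the factors are linearly independent. The product is then the indicator of a uniform affine subspace of dimension $m-\Delta$. Since $S$ is a smallest representative and $t\le2^\Delta$, Fact~\ref{fact:rm} gives $\alpha\ge c_0t2^{-\Delta-2}$. Also $J\ge\delta2^{\Delta-1}/(Nv)$. Thus
\begin{align}
\nu(S)^2=(1-2\alpha)^{2J}\le e^{-c_0t\delta/(2Nv)}\le e^{-2h},
\end{align}
and this range contributes at most $2^he^{-2h}\le\gamma^2$.

The three ranges total at most $4\gamma^2$. By \eqref{eq:four} and Jensen's inequality, the conditional mean of $\tau_p^i\mathbf 1_\cG$ is at most $\gamma$. Adding the exception to $\phi\le2^h$ gives $\E[\tau_p^i\mathbf 1_\cG]\le2\gamma$. So \eqref{eq:planes} is at most $4Nv\gamma=\eps/2$. This proves \eqref{eq:goal} and Theorem~\ref{th:single}.\hfill$\blacksquare$

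\subsection{Two-Layer Scheme}
For I-PCR, the list $s$ of all outputs has length exponential in $d$. We avoid this by applying the single-layer scheme to a short list of answers of another scheme.

\begin{theorem}\label{th:two}
Consider any one-round scheme with $N_0$ servers in which the law of each single query is independent of $w$. Let each query have $a$ bits and each answer $L$ bits. For $\delta>0$, there is a $(1,b,\eps)$-private scheme for the same function with $2N_0$ servers, whose error and leakage are larger by at most $\delta$ and $\eps$, respectively. Its answers and queries have lengths
\begin{align}
|A_n|&=L+2\log b+O\Big(\log\frac{L\log b}{\eps}\Big),\\
|Q_n|&=O(ab/\eps^2)+2^{O(\log^3(bL/(\eps\delta)))}.
\end{align}
Each party runs its original algorithm $O(b/\eps^2)$ times and spends additional time polynomial in the bound on $|Q_n|$.
\end{theorem}

\paragraph{Layer 1}
Let $B=\lceil32N_0^2b/\eps^2\rceil$. The user generates the original queries $q_1,\ldots,q_{N_0}$. For each $n$, the user forms a list of $B$ queries with $q_n$ at a uniform position $i_n$. The other entries are drawn from the marginal law of $q_n$. All these choices are independent. Both servers of the $n$th pair receive the $n$th list. They answer all its entries using the original common randomness, and so obtain the same string $s_n\in\F_2^{BL}$. They do not send it.

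\paragraph{Layer 2}
In the same round, the user retrieves block $i_n$ of $s_n$ from the $n$th pair. This is done by Theorem~\ref{th:single}, with two servers, $T=1$, parameters $\eps/(2N_0)$ and $\delta/N_0$, and fresh randomness for each pair. The user then applies the original decoder. The cost and error bounds follow from Theorem~\ref{th:single} with $m_0=BL$.

\paragraph{Database leakage}
The positions and the extra list entries are independent of the database and of the original execution. Given all of Layer~1, the user's $N_0$ views in Layer~2 are independent. By \eqref{eq:kl}, each has divergence at most $\eps/(2N_0)$ from a law determined by $i_n$ and the original answer to $q_n$. By convexity and the chain rule, they add at most $\eps$ to the original leakage.

\paragraph{User privacy}
Fix a deterministic protocol of $b+1$ bits. Condition on Layer~1 and on the Layer~2 queries of all pairs but one. What remains is a protocol between the two servers of that pair. By \eqref{eq:goal}, replacing their Layer~2 queries by independent uniform ones changes the law of the transcript by at most $\eps/(4N_0)$. Doing this for every pair costs at most $\eps/4$.

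The Layer~2 queries are now independent of the lists, so we may fix them. We also merge each pair into one party. Let $P_0$ make all list entries independent, with their marginal laws. This law does not depend on $w$. Apply Lemma~\ref{lem:one} with $X_n$ the $n$th list and $Y_n$ its entry at an independent uniform position. The true law of the lists is obtained by setting $Y_n=q_n$. Independence of the entries under $P_0$ gives
\begin{align}
I(Y_n;\Pi)\le\frac1B\sum_{i=1}^BI(X_n(i);\Pi)\le\frac{b+1}B .
\end{align}
By Pinsker's inequality, Lemma~\ref{lem:one} bounds the distance by $N_0\sqrt{(b+1)/B}\le\eps/4$. This proves \eqref{eq:goal} and Theorem~\ref{th:two}.\hfill$\blacksquare$

To obtain short answers for every function, we start from the three-server distributed point function of \cite[Theorem 30]{bpp}. This is our only use of that work.

\begin{fact}\label{fact:dpf}
For each $w\in\{0,1\}^{|w|}$, one can sample three keys of $2^{O(\log^3|w|)}$ bits, each with a law independent of $w$, such that key $n$ determines a function $f_n:\{0,1\}^{|w|}\to\F_2$ and $f_1+f_2+f_3$ is the indicator of $w$.
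\end{fact}

\begin{corollary}\label{cor:six}
For $\delta>0$, every function $\theta(w,\cD)$ with $L$-bit values has a $(1,b,\eps)$-private six-server scheme with error at most $\delta$, leakage at most $\eps$, download $6(L+2\log b)+O(\log(L\log b/\eps))$ and upload
\begin{align}
\frac b{\eps^2}\,2^{O(\log^3|w|)}+2^{O(\log^3(bL/(\eps\delta)))}.
\end{align}
\end{corollary}
\begin{IEEEproof}
Send key $n$ to server $n$, which returns $Z_n'+\sum_{w'}f_n(w')\theta(w',\cD)$. Here $Z_1',Z_2',Z_3'\in\F_2^L$ are uniform subject to having sum zero. The answers are uniform subject to having sum $\theta^*$, so there is no error and no leakage. Now apply Theorem~\ref{th:two}.
\end{IEEEproof}

\section{Converse}
We consider functions that admit inputs $w,w'$ and a distribution of $\cD$ with two properties. First, $\theta=\theta(w,\cD)$ is uniform on $M_0\ge2$ values and independent of $\theta'=\theta(w',\cD)$. Second, some bit $\sigma$ of $\theta'$ is uniform.

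SPIR with at least two independent uniform messages is an example, with $M_0=2^L$. So is I-PCR with $d\ge2$ and $M\ge4$, with $M_0=M-2$. To see this, take $w=(0,\{1\})$ and $w'=(0,\{2\})$. Place the unit vector $e_2$ at a uniform position in $[M-2]$, place $e_1$ independently at a uniform position in $\{M-1,M\}$, and put $e_1+e_2$ elsewhere. These two users differ only in their immutable sets. If $(R+1)^{d-2}\ge M$, the remaining features can be used to make the samples distinct.

\begin{theorem}\label{th:conv}
For such a function, every $(T,b,10^{-4})$-private scheme with leakage at most $10^{-4}$ and error $\delta\le1/(100b)$ has
\begin{align}
\ell\ge\frac N{N-T}(\log M_0+2\log b)-O(\log\log(M_0b)).
\end{align}
\end{theorem}

The servers will look for two databases with the same answers and different $\sigma$. These are plentiful under $w$, because the user must not learn $\sigma$. Under $w'$, they force a decoding error.

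Let $\cT$ be $T$ servers with the longest answers, and let $A$ be their joint answer. The remaining answers $A'$ have $\ell'\le(1-T/N)\ell$ bits. Put $G_0=100\cdot2^{\ell'}/M_0$.

\paragraph{Few values of $A'$ are relevant}
Suppose the user holds $w$, and let $\Gamma=(\rho,A,\theta)$. Let $\cS$ be the set of values of $A'$ that, together with $\rho$ and $A$, decode to $\theta$. For fixed $(\rho,A)$, these sets are disjoint as $\theta$ varies. If $\theta$ were independent of $(\rho,A)$, Markov's inequality would give $\Pr(|\cS|>G_0)\le0.01$.

Given $\rho$, the distance of the law of $(A,\theta)$ from the product of its marginals is a function of $Q_\cT$ alone. Under $w'$, its mean is at most $0.01$, by the leakage bound, the independence of $\theta$ and $\theta'$, and Pinsker's inequality. By user privacy, its mean under $w$ is at most $0.02$. Hence $\Pr(|\cS|>G_0)\le0.03$.

\paragraph{Both values of $\sigma$ occur}
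Still under $w$, let $\mu_c(a)=\Pr(A'=a,\sigma=c\mid\Gamma)$ and $p_a=\min\{\mu_0(a),\mu_1(a)\}$. The leakage bound and Pinsker's inequality give $\E\sum_a|\mu_0(a)-\mu_1(a)|\le0.02$. Therefore
\begin{align}
\E\Big[1-2\sum_{a\in\cS}p_a\Big]\le0.02+\delta\le0.03 .
\end{align}
The bracket is nonnegative. With probability at least $0.91$, then, $\Gamma$ satisfies both $|\cS|\le G_0$ and $\sum_{a\in\cS}p_a\ge1/4$. In particular, $G_0\ge1$.

Fix such a $\Gamma$, and draw a Poisson number of independent samples of $(A',\sigma)$ given $\Gamma$, with mean $r_0=70\sqrt{G_0}$. We want some $a$ to appear with both values of $\sigma$. If $r_0p_a\ge6$ for some $a$, this fails with probability at most $2e^{-6}$. Otherwise $1-e^{-r_0p_a}\ge r_0p_a/7$ for all $a$. The counts are independent, so it fails with probability at most
\begin{align}
\exp\Big(-\frac{r_0^2}{49}\sum_ap_a^2\Big)\le\exp\Big(-\frac{r_0^2}{784G_0}\Big)<e^{-6}.
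\end{align}
The number of samples exceeds $r=\lceil2r_0\rceil$ with probability at most $1/70$. Thus $r$ samples fail with probability at most $0.02$.

\paragraph{The attack}
The shared randomness specifies independent copies $\Omega_0,\Omega_1,\ldots$ of $(\cD,Z')$. The group $\cT$ finds the first $r$ positive indices at which $(A,\theta)$ takes the same value as at $\Omega_0$. It gives up if an index exceeds $10^4rM_02^\ell$. Otherwise it broadcasts the indices, and the other servers broadcast their answers at these indices. The group accepts if two of them have equal answers and different $\sigma$.

Given $\rho$, the value of $(A,\theta)$ at $\Omega_0$ has probability at least $2^{-\ell}/(100M_0)$, except with probability $0.01$. By Markov's inequality, the group gives up with probability at most $0.02$. Before this truncation, the selected copies are independent samples from the conditional law given that value. So under $w$ the group accepts with probability at least $0.87$.

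Since $M_0\le100\cdot2^\ell$ and $\log r=O(\ell+1)$, the attack uses $O(r(\ell+1))$ bits. Suppose that it fits within $b$ bits, so that $r\le b$. Under $w'$, acceptance means that one selected copy is decoded wrongly. Given $\rho$, each selected copy has the marginal law of $(\cD,Z')$. Acceptance therefore has probability at most $r\delta\le0.01$, which contradicts privacy. Hence $b=O(r(\ell+1))$, that is,
\begin{align}
\ell'\ge\log M_0+2\log b-2\log(\ell+1)-O(1).
\end{align}
We may assume $\ell\le N(\log M_0+2\log b)$, since otherwise there is nothing to prove. Theorem~\ref{th:conv} follows.\hfill$\blacksquare$

\begin{corollary}\label{cor:cap}
(i) For I-PCR with $d\ge2$ and $M\ge4$, require $(T,b,\eps)$-privacy and leakage at most $\eps$, where $\eps=10^{-4}$, and let $0\le\delta\le1/(100b)$. With unrestricted upload, the minimum download is
\begin{align}
\frac N{N-T}(\log M+2\log b)\pm O(\log\log(Mb)).
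\end{align}
(ii) For one-round SPIR with at least two $L$-bit messages, let $L\to\infty$ with $(\log b)/L\to\beta<\infty$. Require zero error, answers of fixed length, and vanishing $\eps$ and leakage. The largest achievable limit of $L/\ell$ is
\begin{align}
C(\beta)=\frac{1-T/N}{1+2\beta}.
\end{align}
\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{th:single} and~\ref{th:conv}, taking $\eps=1/L$ in (ii).
\end{IEEEproof}

\section{Comparison of the Above Schemes}
We fix $\eps=10^{-4}$ and $\delta=1/(100b)$.

\subsection{Communication Cost}
The single-layer scheme has optimal download, to leading order, for every $N>T$. For SPIR, its upload is quasi-polynomial in $b$ and the database size. For I-PCR, its upload is exponential in $d$.

The scheme of Corollary~\ref{cor:six} needs six servers and $T=1$. Its download is asymptotically five times the optimum for six servers. In return, its upload for I-PCR is quasi-polynomial in $b$, $d\log(R+1)$ and $\log M$.

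\subsection{Query and Decoder Requirements}
Both schemes have long queries and decode with large secret tables $F_n$. Long queries and a large secret decoding state are unavoidable.

\begin{proposition}\label{prop:lin}
Under the hypotheses of Theorem~\ref{th:conv}, the upload exceeds $b$. Suppose in addition that the user holding $w'$ estimates $\sigma$ by applying to the answers one of $2^a$ fixed functions, selected by $\rho$, where $a\ge0$ is an integer. Then $b<(2a+10)\ell$.
\end{proposition}
\begin{IEEEproof}
Let $\pi(Q)\ge1/2$ be the best probability of guessing $\sigma$ from the answers to the queries $Q=Q_{[N]}$. Its mean is at least $0.99$ under $w'$. Under $w$, it is at most $0.51$ by the leakage bound. If the upload were at most $b$, the servers could broadcast $Q$ and accept with probability $\pi(Q)$, contradicting privacy.

Now let $r=2a+10$ and suppose $r\ell\le b$. The servers broadcast their answers on $r$ shared independent copies of $(\cD,Z')$. They accept if one of the $2^a$ functions gives $\sigma$ on all of them. Under $w'$, they accept with probability at least $1-r\delta\ge0.99$. Under $w$, we have $\pi(Q)\le0.6$ with probability at least $0.9$. They then accept with probability at most $0.1+2^a(0.6)^r<0.11$ in total, again a contradiction.
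\end{IEEEproof}

A decoder that ignores $\rho$, such as the referee of a private simultaneous messages protocol \cite{fkn}, has $a=0$ and needs $\ell=\Omega(b)$. An $\F_2$-affine decoder has $a=\ell+1$ and needs $\ell=\Omega(\sqrt b)$. Our schemes improve on both exponentially in their dependence on $b$.

\subsection{Incorporating User Actionability}
The private weights in $[L_1]$ of \cite{ipcr} can be made part of $w$. This adds $\lceil d\log L_1\rceil$ bits to $|w|$. It changes neither the number of servers nor the download of either scheme. The same argument covers any other distance or feasibility rule described by finitely many private parameters.

\subsection{Computation Cost and Limitations}
In Corollary~\ref{cor:six}, the servers sum over all user inputs, which takes time exponential in $|w|$. One can instead apply Theorem~\ref{th:two} to the single-phase scheme of \cite{ipcr}. This gives a six-server scheme in which all parties run in quasi-polynomial time. It keeps the leakage of that scheme up to $\eps$, and its download is twice the original plus a logarithmic term.

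Our bounds are asymptotic, and the queries are too long for practical use. We do not know whether an upload polynomial in $b$ suffices in Theorem~\ref{th:two}, or whether two servers suffice in Corollary~\ref{cor:six}. We have also not determined the optimal download when the error is much larger than $1/b$.

\end{document}
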